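# The Exact Minimax Risk of Sparse and Fused Tensor Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic tensor clustering method of Sun and Li estimates sparse factors of small total variation by fusing neighboring entries and then keeping the largest ones. We ask how accurately such a factor can be estimated, including the leading constant, and whether this operator reaches the limit. For a vector of length $d$ with $s=o(d)$ nonzero entries and total variation $V$, observed in standard Gaussian noise, we find the exact asymptotic minimax risk. It is a polygonal function of $V$ that passes from $s^{1/3}\{V\log(d/s)\}^{2/3}$ to the classical $2s\log(d/s)$. The original fused lasso, with one $\ell_1$ penalty and one total variation penalty, attains it along the whole polygon. Truncation does not. When the fusion constraint is strong, its best maximum risk exceeds the minimax risk by between 19% and 27%. For a rank-one tensor of any fixed order, we show that two sweeps of the fused lasso power method from a warm start attain the exact minimax risk, without sample splitting.

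## 1 Introduction

Many signals vanish on most of their domain and change little from one position to the next. Protein mass spectra motivated the fused lasso (Tibshirani et al., 2005), and copy number profiles soon became a standard application (Tibshirani and Wang, 2008). The same structure appears in the factors of time-varying tensors. Sun and Li (2019) bounded both the number of nonzero entries and the total variation of each factor. They estimated the factors with an operator called Truncatefuse, which applies total variation denoising and then retains a prescribed number of entries. They chose truncation over an $\ell_1$ penalty to avoid shrinkage bias. This choice raises a question: what is the smallest risk attainable on their parameter space, and which of the two operators attains it?

Three lines of work bear on this question. The first concerns sparsity alone. There the minimax risk is asymptotic to $2s\log(d/s)$ and soft thresholding attains it (Donoho et al., 1992; Donoho and Johnstone, 1994). The constant can also be attained without knowing $s$ (Abramovich et al., 2006; Su and Candès, 2016). The second concerns fusion alone, where the minimax rate is known (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998), as are finer results for signals with few jumps (Donoho et al., 2013; Guntuboyina et al., 2020). The third, closest to ours, combines the two structures. Rinaldo (2009) proved pattern recovery for the fused lasso, an oracle inequality for a modification of it, and rates for constrained least squares. Wang et al. (2022) bounded the error of the fused lasso in regression by a logarithm times the larger of the support size and the number of jumps. For tensors, Zhang and Han (2019) obtained optimal rates under sparsity alone. To our knowledge, no sharp minimax constant has been found under both constraints.

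In this article, we answer the question in three parts. First, we determine the minimax risk up to a factor $1+o(1)$, and show that the fused lasso attains it with explicit tuning. The main tool is a sharp deterministic bound on its bias, whose extremal signals are boxes of two consecutive lengths. A tuning-free version attains the same constant. Second, we show that, under a strong fusion constraint, Truncatefuse has the optimal rate but loses at least 19% under every fixed tuning. Third, we obtain the exact minimax risk of rank-one tensor factorization. Our signal condition involves a sum over the modes, where that of Sun and Li involves a product.

Section 2 describes the model and Section 3 the estimators. Section 4 states the results. All proofs are in the Supplementary Materials.

## 2 Model

### 2.1 Sparsity and fusion structures

Write $\mathrm{TV}(\theta)=\sum_{i<d}|\theta_{i+1}-\theta_i|$, and let $\|\cdot\|$ be the Euclidean norm. The parameter space of Sun and Li (2019) is
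$$
\Theta(d,s,V)=\{\theta\in\mathbb R^d:\ \|\theta\|_0\le s,\ \mathrm{TV}(\theta)\le V\}.
$$
Their rank-one Gaussian model of order $p\ge2$ is
$$
\mathcal T=w\,\beta_1\circ\cdots\circ\beta_p+\mathcal E. \tag{1}
$$
Here $w>0$, the entries of $\mathcal E$ are independent $N(0,1)$, and $\beta_j$ belongs to the set $\mathcal B_j$ of unit vectors in $\Theta(d_j,s_j,f_j)$.

Contracting $\mathcal T$ with all factors but one leaves the sequence model
$$
y=\theta+\varepsilon,\qquad \varepsilon\sim N(0,I_d),\qquad \theta\in\Theta=\Theta(d,s,V), \tag{2}
$$
with $\theta=w\beta_j$ and $V=wf_j$. We solve (2) first and then return to (1).

### 2.2 The risk polygon

Let $\varphi$ be the piecewise linear function through the points $(n^{-3/2},n^{-1})$, $n=1,2,\ldots$, with $\varphi=1$ on $[1,\infty)$. Define
$$
\ell=\log\frac ds,\qquad x=\frac{V}{2s\sqrt{2\ell}},\qquad \rho=\rho(d,s,V)=2s\ell\,\varphi(x). \tag{3}
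$$

The formula has a simple interpretation. A box of length $n$ and height just below $\sqrt{2\ell/n}$ cannot be located among $d/s$ candidate positions. Heights of this form are familiar from segment detection (Arias-Castro et al., 2005; Jeng et al., 2010). Such a box has energy $2\ell$, occupies $n$ entries, and has total variation $2\sqrt{2\ell/n}$. Up to rounding, $\rho/(2\ell)$ is the largest number of these boxes that the two constraints allow.

## 3 Estimation

### 3.1 Optimization algorithm

Define
$$
\mathrm{Softfuse}(y,\lambda,t)=\arg\min_u\Big\{\tfrac12\|y-u\|^2+\lambda\mathrm{TV}(u)+t\|u\|_1\Big\},
$$
and let $\mathrm{Fuse}(y,\lambda)=\mathrm{Softfuse}(y,\lambda,0)$. Softfuse is the fused lasso of Tibshirani et al. (2005). It equals $\mathrm{Fuse}(y,\lambda)$ soft-thresholded at $t$ (Friedman et al., 2007, Proposition 1), so it can be computed in linear time (Johnson, 2013).

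The operator $\mathrm{Truncatefuse}(y,\tau,\lambda)$ instead keeps the $\tau$ entries of $\mathrm{Fuse}(y,\lambda)$ of largest modulus and sets the others to zero. Ties may be broken in any way. Our $\lambda$ is half that of Sun and Li, and we apply both operators to unnormalized input.

For model (1) we use the power method with Softfuse. Convex updates of this type go back to Witten et al. (2009) and Madrid Padilla and Scott (2017).

> **Algorithm 1.** Start from unit vectors $u_1,\ldots,u_p$. For $j=1,\ldots,p$, replace $u_j$ by the normalization of
> $$\mathrm{Softfuse}(\mathcal T\times_{l\ne j}u_l,\ \lambda_j',\ t_j'),$$
> leaving $u_j$ unchanged if this vector is zero. Perform this sweep twice, and output $\hat\beta_j=u_j$.

### 3.2 Tuning

Set
$$
L=\lceil x^{-2/3}\rceil-1,\qquad t=\sqrt{2\ell}\,\big(\sqrt{L+1}-\sqrt L\big),\qquad \lambda=\frac t2\sqrt{L(L+1)}. \tag{4}
$$
The line $n\mapsto2\lambda+tn$ meets the concave function $\sqrt{2\ell n}$ at $n=L$ and $n=L+1$. Hence
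$$
2\lambda+tn\ge\sqrt{2\ell n}\qquad\text{for every integer }n\ge1. \tag{5}
$$
Let $\gamma$ be any sequence with $\ell^{-1/4}\le\gamma\to0$. Our estimator in model (2) is
$$
\hat\theta=\mathrm{Softfuse}(y,\lambda',t'),\qquad (\lambda',t')=(1+3\gamma)(\lambda,t). \tag{6}
$$

When $s$ and $V$ are unknown, we use the standard device of Gaussian data splitting. Draw an independent $\xi\sim N(0,I_d)$, and put
$$
\nu=(\log d)^{-1/2},\qquad \sigma^2=1+\nu,\qquad y'=y+\sqrt\nu\,\xi,\qquad y''=y-\xi/\sqrt\nu.
$$
For each pair of integers $1\le s\le d/3$ and $0\le L\le d$, compute the candidate $\sigma\hat\theta(y'/\sigma)$ with $\gamma=\ell^{-1/4}$. Let $\hat\theta_{\rm ad}$ be the candidate closest to $y''$.

## 4 Theory

### 4.1 Theory for a single factor

**Assumption 1.** $d/s\to\infty$, $s\to\infty$, and $sV^2/\ell\to\infty$.

The last two conditions say that the number of boxes, $\rho/(2\ell)$, diverges.

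**Theorem 1.** *Under model (2) and Assumption 1,*
$$
\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbb E\|\tilde\theta-\theta\|^2\ \sim\ \sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2\ \sim\ \rho,
$$
*where the infimum is over all estimators. In particular, if $x\to0$, both quantities are asymptotic to*
$$
s^{1/3}\{V\log(d/s)\}^{2/3}.
$$

For $x\ge1$ we recover the classical sparse risk. Thus fusion begins to lower the leading constant exactly when $V$ drops below $2s\sqrt{2\ell}$. The theorem places no condition on the number, size or spacing of the jumps of $\theta$.

**Corollary 1.** *If, in addition, $\rho\ge\log^2d$, then $\sup_{\theta\in\Theta}\mathbb E\|\hat\theta_{\rm ad}-\theta\|^2\sim\rho$.*

### 4.2 Theory for truncation

Define the best maximum risk of Truncatefuse over deterministic tuning parameters,
$$
\rho_{\rm tr}=\inf_{\tau,\lambda}\ \sup_{\theta\in\Theta}\mathbb E\|\mathrm{Truncatefuse}(y,\tau,\lambda)-\theta\|^2.
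$$

**Theorem 2.** *Suppose that Assumption 1 holds and $x\to0$. For every rule of breaking ties,*
$$
1.19<\frac{3}{2^{4/3}}\le\liminf\frac{\rho_{\rm tr}}{\rho}\le\limsup\frac{\rho_{\rm tr}}{\rho}\le1.27.
$$

The loss comes from the fixed cardinality. To handle strong signals, truncation must retain about $s$ entries. When the signal lies just below the noise level, it misses the signal and also fills those positions with noise. Soft thresholding makes only the first error. We have not determined the exact ratio within the stated interval.

### 4.3 Theory for the tensor model

Fix $p$. Let $\ell_j=\log(d_j/s_j)$, $\rho_j=\rho(d_j,s_j,wf_j)$ and $\rho_+=\sum_j\rho_j$. Since signs are not identifiable, we use the loss
$$
\mathcal L(\tilde\beta,\beta)=\sum_{j=1}^p\min_\pm\|\tilde\beta_j\pm\beta_j\|^2.
$$

**Assumption 2.** For each $j$, $d_j/s_j\to\infty$, $s_j\to\infty$ and $f_j^2s_j\to\infty$. Moreover, $w^2/\rho_+\to\infty$.

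Because $\varphi(x)\asymp\min(1,x^{2/3})$, the last condition is equivalent to
$$
w^2\gg\sum_j\min\big(s_j,\ f_j\sqrt{s_j}\big)\,\ell_j.
$$
In particular, each triple $(d_j,s_j,wf_j)$ satisfies Assumption 1. We tune mode $j$ by (4) and (6) for this triple, with $\gamma_j=\max\{\ell_j^{-1/4},(\rho_+/w^2)^{1/8}\}$.

**Theorem 3.** *Under model (1) and Assumption 2,*
$$
\inf_{\tilde\beta}\ \sup_{\beta_j\in\mathcal B_j}\mathbb E\,\mathcal L(\tilde\beta,\beta)\sim\frac{\rho_+}{w^2}.
$$
*Algorithm 1 attains this risk from any start $u_j\in\mathcal B_j$ such that $\min_j|\langle u_j,\beta_j\rangle|\ge1/2$ with probability $1-o(\rho_+/w^2)$, uniformly in $\beta$. The start may depend on $\mathcal T$. A maximizer of $\langle\mathcal T,u_1\circ\cdots\circ u_p\rangle$ over $\prod_j\mathcal B_j$ is one such start.*

When $x\to0$ in every mode, the risk is asymptotic to $\sum_j(f_j\sqrt{s_j}\,\ell_j/w^2)^{2/3}$. For comparison, Corollary 2 of Sun and Li (2019) requires $w^2\gg\prod_js_j\sum_j\log d_j$. Up to logarithms, it bounds the squared error of the last factor by $\prod_js_j/w^2+f_p(\prod_js_j)^{1/2}/w$.

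Our condition on the initial correlation matches theirs. We do not claim that a start can be computed efficiently throughout Assumption 2. Computational barriers are known already under sparsity alone (Luo and Zhang, 2022).

# Supplementary Materials

All asymptotic statements are uniform in the signal, and constants in $\lesssim$ depend at most on $p$ unless other quantities have been fixed. For an index set $I$, let $v_I$ be the corresponding subsequence of $v$ and let $v(I)=\sum_{i\in I}v_i$. For an interval $I$, let $|\partial I|\in\{0,1,2\}$ be its number of neighboring indices.

## S.1 Auxiliary lemmas

Lemma 1 collects standard consequences of optimality. The use of part (c) for pointwise bounds follows Chatterjee (2024).

**Lemma 1.** *Let $z=\mathrm{Fuse}(y,\lambda)$ and $r=y-z$.*

*(a) $\langle r,v\rangle\le\lambda\mathrm{TV}(v)$ for all $v$. Equality holds if $v_i=\psi(z_i)$ for a nondecreasing $\psi$.*

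*(b) $|y_{i+1}-y_i|=|z_{i+1}-z_i|+|r_{i+1}-r_i|$ for all $i$.*

*(c) $|r(I)|\le\lambda|\partial I|$ for every interval $I$, and $r(I)=\lambda|\partial I|$ if $z$ strictly drops on leaving $I$. Hence $z_i>a$ implies $y(I)>a|I|+\lambda|\partial I|$ for some interval $I\ni i$.*

*(d) Softfuse is nonexpansive in $y$, and $y-\mathrm{Softfuse}(y,\lambda,t)$ is the projection of $y$ onto the convex set*
$$
\{\xi:\ \langle\xi,v\rangle\le\lambda\mathrm{TV}(v)+t\|v\|_1\text{ for all }v\}.
$$

*Proof.* The optimality conditions read
$$
r_i=\lambda(g_{i-1}-g_i),\qquad g_0=g_d=0,\qquad |g_i|\le1, \tag{S1}
$$
with $g_i=\mathrm{sign}(z_{i+1}-z_i)$ at every jump of $z$. Summation by parts gives $\langle r,v\rangle=\lambda\sum_ig_i(v_{i+1}-v_i)$, which proves (a). At a jump of $z$, the difference $r_{i+1}-r_i=\lambda(2g_i-g_{i-1}-g_{i+1})$ is zero or has the sign of $g_i$, which proves (b). For (c), sum (S1) over $I$, and for the last claim take the maximal interval around $i$ on which $z>a$. Part (d) is Moreau's decomposition. $\square$

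Lemma 2 is the sharp bias bound. For $L\ge1$, define
$$
c_L=\sqrt{\frac{L+1}{L}}+\sqrt{\frac L{L+1}},\qquad A=\frac{2+c_L}{1+c_L}.
$$
Then $1<A\le4/3$ and $A=4/3-O(L^{-2})$. For $L=0$ put $A=1$.

**Lemma 2.** *Let $L\ge0$ be an integer, $t>0$, and $\lambda=\frac t2\sqrt{L(L+1)}$. For every $\theta\in\mathbb R^d$,*
$$
\|\mathrm{Softfuse}(\theta,\lambda,t)-\theta\|^2\le A\{\lambda\mathrm{TV}(\theta)+t^2\|\theta\|_0\}.
$$
*For the tuning (4), moreover, $A(\lambda V+t^2s)=\rho$.*

*Proof.* Both claims are immediate for $L=0$, so let $L\ge1$.

*Step 1: reduction to the residual.* Put $z=\mathrm{Fuse}(\theta,\lambda)$ and $r=\theta-z$, and let $\psi_i$ be $z_i$ clipped to $[-t,t]$. Then $\theta-\mathrm{Softfuse}(\theta,\lambda,t)=r+\psi$. By Lemma 1(a,b),
$$
\lambda\mathrm{TV}(\theta)\ge\lambda\mathrm{TV}(\psi)+\lambda\mathrm{TV}(r)=\langle r,\psi\rangle+\lambda\mathrm{TV}(r).
$$
It therefore suffices to prove $\sum_ib_i\le A\lambda\mathrm{TV}(r)$, where
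$$
b_i=(r_i+\psi_i)^2-Ar_i\psi_i-At^2\,1\{\theta_i\ne0\}.
$$
If $\theta_i\ne0$, then
$$
b_i\le G_1(r_i),\qquad G_1(a):=a^2+(2-A)t|a|-(A-1)t^2.
$$
If $\theta_i=0$, then $z_i=-r_i$. With $m=\min(|r_i|,t)$, this gives $b_i=(|r_i|-m)^2+A|r_i|m\le Ar_i^2$. In both cases $b_i\le G(r_i)$, where $G(a)=\max\{G_1(a),Aa^2\}$ is convex.

For $a\ge0$,
$$
Aa^2-G_1(a)=(A-1)(a^2-c_Lta+t^2)=(A-1)\Big(a-\frac{2\lambda}L\Big)\Big(a-\frac{2\lambda}{L+1}\Big). \tag{S2}
$$
No integer lies strictly between $L$ and $L+1$. Hence $G(a)=Aa^2$ on the grid
$$
\Gamma=\{0\}\cup\{\pm2\lambda/n:\ n=1,2,\ldots\}.
$$

*Step 2: the extremal residuals lie on the grid.* We show that $\sum_iG(r_i)-A\lambda\mathrm{TV}(r)\le0$ for every $r$ of the form (S1). Divide the cube of vectors $g$ into closed polytopes by prescribing the weak sign of each $r_{i+1}-r_i$. On each polytope the expression is convex in $g$, so it suffices to consider an extreme point.

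Call $i$ a knot if $r_{i+1}\ne r_i$. The sequence $g$ is affine between consecutive elements of the set consisting of the knots, $0$ and $d$. Suppose that $|g_i|<1$ at a knot. Take the tent function with peak at $i$ and feet at the two adjacent elements of that set. Adding or subtracting a small multiple of the tent keeps $g$ in the cube. It changes the differences of $r$ only at knots, so it also preserves their signs. This contradicts extremality.

Thus $g_i=\pm1$ at every knot. Each $r_i$ is then $0$, $\pm\lambda/n$ or $\pm2\lambda/n$ for an integer $n$, and so belongs to $\Gamma$. Summation by parts now gives
$$
\sum_iG(r_i)=A\|r\|^2\le A\lambda\mathrm{TV}(r).
$$

*Step 3: the identity.* For fixed $(\lambda,t)$, both $\rho$ and $A(\lambda V+t^2s)$ are affine in $V$ on the range $(L+1)^{-3/2}\le x\le L^{-3/2}$. At an endpoint $x=n^{-3/2}$, put $a=2\lambda/n$. Then $a+t=\sqrt{2\ell/n}$ and $\lambda V=sa(a+t)$. Also $a^2+t^2=c_Lat$ by (S2). Therefore $A(\lambda V+t^2s)=s(a+t)^2=2s\ell/n=\rho$. $\square$

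For the tuning (4), we will use the relations
$$
t^2\asymp\frac{\ell}{L+1},\qquad \rho\asymp t^2s,\qquad \lambda V\le\rho,\qquad 4\lambda t=\ell\big\{1-(\sqrt{L+1}-\sqrt L)^4\big\}.
$$
Call a pair $(\lambda,t)$ *admissible* if one of the following holds:

(i) $(1-\gamma^2)\ell\le4\lambda t\le\ell$;

(ii) $t\ge1$ and (5) is satisfied.

For large $\ell$, the tuning (4) satisfies (i) when $L>1/\gamma$ and (ii) when $L\le1/\gamma$. Lemma 3 shows that admissible pairs remove almost all of the noise.

**Lemma 3.** *Let $\varepsilon\sim N(0,I_n)$ and $\zeta_i(\lambda)=\max_{I\ni i}\{|\varepsilon(I)|-2\lambda\}/|I|$, where $I$ ranges over intervals.*

*(a) $\mathbb P\{\zeta_i(\lambda)>a\}\le2(1+4\lambda a)e^{-4\lambda a}$ for $a>0$.*

*(b) $\mathbb E\|\mathrm{Fuse}(\varepsilon,\lambda)\|^2\lesssim\min(n,\ 1+n/\lambda^2)$.*

*(c) For admissible $(\lambda,t)$, large $\ell$ and small $\gamma\ge\ell^{-1/4}$,*
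$$
\mathbb E\|\mathrm{Softfuse}(\varepsilon,(1+\gamma)\lambda,(1+\gamma)t)\|^2\lesssim1+nt^2e^{-\ell}/\ell.
$$

*Proof.* By the exponential martingale inequality, the maximum of a Gaussian random walk with drift $-a$ exceeds $u$ with probability at most $e^{-2au}$. The quantity $\max_{I\ni i}\{\varepsilon(I)-a|I|\}$ is at most the sum of two independent such maxima. Considering both signs gives (a).

Let $z=\mathrm{Fuse}(\varepsilon,\lambda)$ and $j_i=\min(i,n+1-i)$. Separating the cases $|\partial I|=2,1,0$ in Lemma 1(c) yields
$$
\mathbb P(|z_i|>a)\le\mathbb P\{\zeta_i(\lambda)>a\}+4e^{-\lambda a-a^2j_i/2}+\mathbb P(|\bar\varepsilon|>a), \tag{S3}
$$
where $\bar\varepsilon$ is the average of $\varepsilon$. The middle term comes from the martingale $\exp(a\sum_{l\le m}\varepsilon_l-a^2m/2)$ and its reflections. Integrating (S3) against $2a\,da$ and summing over $i$ gives the second bound in (b). The first follows from nonexpansiveness.

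For (c), apply (S3) with penalty $(1+\gamma)\lambda$ at $a=(1+\gamma)t+v$, integrate against $2v\,dv$ over $v>0$, and sum over $i$. The third term contributes at most $1$. The second contributes $O(1)$. Indeed, its sum over $i$ is $O(a^{-2}e^{-\lambda a})$ in case (i) and $O(e^{-a^2/2})$ in case (ii).

In case (i), we have $4(1+\gamma)^2\lambda t\ge\ell$. By (a), the first term contributes $O(\ell e^{-\ell}/\lambda^2)=O(t^2e^{-\ell}/\ell)$ per coordinate.

In case (ii), use a union bound over the at most $m$ intervals of length $m$ that contain $i$. By (5) and $t\ge1$,
$$
\frac{\{(1+\gamma)(2\lambda+tm)+vm\}^2}{2m}\ge(1+\gamma)\ell+\frac{\gamma m}2+\frac{v^2m}2.
$$
The contribution per coordinate is thus $O(e^{-(1+\gamma)\ell}/\gamma)=O(e^{-\ell}/\ell)$. $\square$

Lemma 4 splits the noise between a small set containing the support and its complement. On the small set, a vanishing fraction of the fusion penalty is enough.

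**Lemma 4.** *Let $\theta\in\Theta$ be supported in $N$, and let $\varepsilon$ be any vector. Put*
$$
W_N^2=\|\mathrm{Softfuse}(\varepsilon_{N^c},(1+\gamma)\lambda,(1+\gamma)t)\|^2+\|\mathrm{Fuse}(\varepsilon_N,\gamma\lambda)\|^2.
$$
*If $z=\mathrm{Fuse}(\theta+\varepsilon,(1+3\gamma)\lambda)$ and $u_i=\psi(z_i)$ with $\psi$ nondecreasing, then*
$$
\langle\theta-z,\theta-u\rangle+\gamma\lambda\mathrm{TV}(u)\le(1+4\gamma)\lambda V+(1+\gamma)t\|u_{N^c}\|_1+W_N\|u-\theta\|.
$$

*Proof.* Lemma 1(a) gives
$$
\langle\theta+\varepsilon-z,\theta-u\rangle\le(1+3\gamma)\lambda\{V-\mathrm{TV}(u)\}.
$$
Passing to a subsequence cannot increase total variation. So Lemma 1(d), applied separately on $N^c$ and $N$, and the Cauchy–Schwarz inequality give
$$
\langle\varepsilon,u-\theta\rangle\le(1+\gamma)\{\lambda\mathrm{TV}(u)+t\|u_{N^c}\|_1\}+\gamma\lambda\{\mathrm{TV}(u)+V\}+W_N\|u-\theta\|.
$$
Add the two inequalities. $\square$

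Lemma 5 bounds the error for every noise vector. This will let us reuse the data in Algorithm 1.

**Lemma 5.** *Suppose that Assumption 1 holds, and use the tuning (4). For each set $S$ with $|S|\le s$, there is a nonnegative, convex, 1-Lipschitz function $W$ on $\mathbb R^d$ with the following properties. Under standard Gaussian noise, $\mathbb EW^2\lesssim\rho/\sqrt\ell$. For all $\theta\in\Theta$ supported in $S$ and all $\varepsilon\in\mathbb R^d$, the error $e=\mathrm{Softfuse}(\theta+\varepsilon,\lambda',t')-\theta$ satisfies*
$$
\|e\|\le\{1+O(\gamma)\}\sqrt\rho+2W(\varepsilon), \tag{S4}
$$
$$
\lambda\mathrm{TV}(e)+t\|e\|_1\lesssim\{\rho+W(\varepsilon)^2\}/\gamma. \tag{S5}
$$

*Proof.* Apply Lemma 4 with $N=S$ and with $\psi$ the soft threshold at $t'$. The product $(\theta_i-z_i)(\theta_i-u_i)$ equals $e_i^2+t'|e_i|$ off $S$. On $S$ it is at least $e_i^2-t'|e_i|\ge\frac34e_i^2-t'^2$. Therefore
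$$
\tfrac34\|e\|^2+\gamma\lambda\mathrm{TV}(u)+2\gamma t\|e_{S^c}\|_1\le\{1+O(\gamma)\}\rho/A+W_S\|e\|. \tag{S6}
$$
Since $\mathrm{TV}(e)\le\mathrm{TV}(u)+V$ and $\|e_S\|_1\le\sqrt s\,\|e\|$, this proves (S5) for any $W\ge W_S$. By Lemma 1(d), $W_S$ is the distance to a convex set, so it is convex and 1-Lipschitz. By Lemma 3,
$$
\mathbb EW_S^2\lesssim1+st^2/\ell+\min\{s,\ s/(\gamma\lambda)^2\}\lesssim\rho/\sqrt\ell.
$$
In the minimum we used the first entry if $L\le1/\gamma$, and the second, with $\lambda t\asymp\ell$, otherwise.

If $L>1/\gamma$, then $A=4/3-O(\gamma^2)$, and (S6) gives (S4) with $W=W_S$.

Now suppose that $L\le1/\gamma$. Let $N$ be the set of indices within distance $L+1$ of $S$. Define a vector $\omega$ by $\omega_N=\varepsilon_N$ and, on each maximal interval $F$ of $N^c$, by
$$
\omega_F=\mathrm{Softfuse}(\varepsilon_F,(1+\gamma)\lambda,(1+\gamma)t).
$$
With $\xi=\varepsilon-\omega$, we claim that
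$$
\mathrm{Softfuse}(\theta+\xi,\lambda',t')=\mathrm{Softfuse}(\theta,\lambda',t'). \tag{S7}
$$

To see this, delete from each objective the difference penalties that join $N$ to $N^c$. The problems then separate over maximal intervals. On each $F$, both solutions are zero by Lemma 1(d). On each interval of $N$, the two problems coincide.

Consider an end of an interval of $N$ that is adjacent to $N^c$. The data vanish on the $L+1$ positions at that end. By Lemma 1(b,c), the fused vector is constant on them, with modulus at most $\lambda'/(L+1)\le t'$. Soft thresholding sets it to zero. Thus the deleted penalties vanish at the common minimizer, which therefore minimizes both full objectives. This proves (S7).

By (S7), nonexpansiveness and Lemma 2,
$$
\|e\|\le(1+3\gamma)\sqrt\rho+\|\omega\|.
$$
Again $\|\omega\|$ is the distance from $\varepsilon$ to a convex set. There are at most $s+1$ intervals $F$, so Lemma 3(c) gives
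$$
\mathbb E\|\omega\|^2\lesssim s(L+1)+st^2/\ell\lesssim\rho(L+1)^2/\ell\lesssim\rho/\sqrt\ell.
$$
Take $W=\max(W_S,\|\omega\|)$. $\square$

## S.2 Proof of Theorem 1

The upper bound follows from (S4). For the lower bound, we adapt the classical prior with one spike per bin (see Su and Candès, 2016), replacing spikes by boxes.

If $L=0$, set $k_1=s$. Otherwise write $x=\pi L^{-3/2}+(1-\pi)(L+1)^{-3/2}$ with $\pi\in[0,1]$, and set $k_L=\pi s/L$ and $k_{L+1}=(1-\pi)s/(L+1)$. In both cases,
$$
\sum_nnk_n=s,\qquad \sum_n2k_n\sqrt{2\ell/n}\le V,\qquad 2\ell\sum_nk_n=\rho.
$$

Fix $\delta\in(0,1)$ and put $M=\lfloor d/s\rfloor$. For each $n$, allocate $\lfloor k_n\rfloor$ bins, each made of $M$ slots of length $n$. All the bins fit disjointly into $\{1,\ldots,d\}$. Independently in each bin, choose a uniformly random slot and give it height $(1-\delta)\sqrt{2\ell/n}$. Every resulting vector belongs to $\Theta$.

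Within a bin, the normalized slot sums $y(I)/\sqrt n$ are independent Gaussian variables of variance one. Their means are zero, except at the chosen slot, where the mean is $\mu=(1-\delta)\sqrt{2\ell}$. The posterior weight of a slot increases with its sum.

The sum at the chosen slot is below $\mu+\ell^{1/4}$ with probability tending to one. The number of other slots above this level is binomial with mean $\exp\{\ell-(1-\delta)^2\ell+o(\ell)\}\to\infty$. Hence the posterior weight of the chosen slot tends to zero in probability. The posterior mean therefore has expected squared error at least $\{1-o(1)\}\mu^2$ in that bin.

There are at least $\rho/(2\ell)-2$ bins, and this number diverges. The Bayes risk is thus at least $\{1-o(1)\}(1-\delta)^2\rho$. Let $\delta\to0$. $\square$

## S.3 Proof of Corollary 1

The vectors $y'$ and $y''$ are independent, and $\theta/\sigma\in\Theta$. Eventually $L\le s\le d/3$, so the true pair $(s,L)$ is among the candidates. By Theorem 1, the error norm $b$ of that candidate satisfies $\mathbb Eb^2\le\{1+o(1)\}\rho$.

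Let $Z$ be the maximum of $|\langle y''-\theta,v-\theta\rangle|/\|v-\theta\|$ over the candidates $v\ne\theta$. Given $y'$, it is the largest modulus among at most $d^2$ centered Gaussian variables of variance $1+1/\nu$. Hence $\mathbb EZ^2\lesssim(\log d)^{3/2}=o(\rho)$.

With $a=\|\hat\theta_{\rm ad}-\theta\|$, the selection rule gives $a^2-b^2\le2Z(a+b)$. So $a\le b+2Z$, and the upper bound follows. The lower bound of Theorem 1 also covers randomized estimators. $\square$

## S.4 Proof of Theorem 2

Put $h=(V\ell/s)^{1/3}$. The hypotheses give
$$
\rho\sim sh^2,\qquad \ell/h^2\to\infty,\qquad V/h=sh^2/\ell\to\infty.
$$
In this section, $\lambda$ and $t$ are not tied to (4).

### Lower bound

Take a sequence of tunings $(\tau,\lambda)$ whose maximum risk is at most $B\rho$ along a subsequence, for a finite $B$. We show that $B\ge3/2^{4/3}$. Passing to a further subsequence, assume that $\ell/(4\lambda h)\to t_0\in[0,\infty]$. Write $z=\mathrm{Fuse}(y,\lambda)$, and let $S$ be the support of $\theta$.

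A box of length $s$ and height $V/2$ incurs loss at least $(s-\tau)V^2/4$. Since $V/h\to\infty$, we have $\tau\ge\{1-o(1)\}s$.

*Step 1: the noise supplies false entries.* Fix $\delta\in(0,1/2)$. Suppose that $t\asymp h$, that $\lambda\le\ell/(4t)$, and that $\theta$ vanishes on the right half of the indices. Cut that half into intervals of length $n_0=\lceil\ell/(2t^2)\rceil$. Let $\mathcal G$ be the union of those intervals $I$ for which
$$
\varepsilon(I)\ge\ell/(2t)+(1-\delta)tn_0.
$$
The intervals qualify independently, each with probability $\exp\{-(1-\delta/2)^2\ell+o(\ell)\}$. Since $s/n_0\to\infty$, it follows that $|\mathcal G|/s\to\infty$ in probability.

By Lemma 1(c), the average of $z$ on $\mathcal G$ is at least $(1-\delta)t$. The retained entries of $S^c$ are its largest in modulus. If there are $m$ of them, then
$$
\text{loss on }S^c\ \ge\ \min(m,|\mathcal G|)\,(1-\delta)^2t^2. \tag{S8}
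$$
Apply (S8) with $\theta=0$. If $t_0=\infty$, then $t/h$ may be any constant, which contradicts $B<\infty$. So $t_0<\infty$. If $t_0>0$, then (S8) with $t=\ell/(4\lambda)$ also shows that $\tau=O(s)$.

*Step 2: fusion flattens suitable boxes.* Fix $0<\alpha<\eta$ with
$$
4t_0\eta(\eta-\alpha)<1. \tag{S9}
$$
Let $\theta$ consist of $\lfloor s/n\rfloor$ boxes of height $\eta h$ and length $n=\lceil2\eta\ell/h^2\rceil$. Place them in the left half, each preceded by $Mn$ zeros, where $M=\lfloor d/(2s)\rfloor-1$. Then $\theta\in\Theta$ and $|S|\sim s$.

We claim that, for some fixed $c>0$, eventually every interval $I$ meeting $S$ satisfies
$$
\alpha h|I|+\lambda|\partial I|-\theta(I)\ge c\,(h|I|+\ell/h). \tag{S10}
$$
Choose $\alpha'\in(0,\alpha)$ for which (S9) still holds. If $|I|\le Mn$, then $I$ meets one box and $|\partial I|=2$. Moreover,
$$
\theta(I)-\alpha'h|I|\le(\eta-\alpha')hn,\qquad \frac{(\eta-\alpha')hn}{2\lambda}\to4t_0\eta(\eta-\alpha')<1.
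$$
Since $\lambda\gtrsim\ell/h$, this gives (S10). If $|I|>Mn$, then $\theta(I)\le3\eta h|I|/M=o(h|I|)$ and $h|I|\ge\ell/h$, which again gives (S10).

By Lemma 1(c) and $\theta\ge0$, the event $|z_i|>\alpha h$ for $i\in S$ forces $|\varepsilon(I)|>c(h|I|+\ell/h)$ for some $I\ni i$. By Lemma 3(a), its probability tends to zero uniformly in $i$. Thus $|z_i|\le\alpha h$ for all but $o_P(s)$ indices in $S$.

If $t_0=0$, take $\alpha=\eta/2$. Each such index then has error at least $\eta h/2$, whether it is retained or not. As $\eta$ is arbitrary, this contradicts $B<\infty$. Hence $0<t_0<\infty$.

*Step 3: both errors occur.* Put $t=\ell/(4\lambda)$, and let $\eta_0>t_0$ solve $4t_0\eta_0(\eta_0-t_0)=1$. Fix $\eta\in(t_0,\eta_0)$. Take $\delta$ so small that $\alpha=(1-2\delta)t_0$ satisfies (S9), and use the signal of Step 2. Let $v$ be the smallest retained modulus.

If $v\le\alpha h$, all entries of $\mathcal G$ above $\alpha h$ are retained. There are at most $\tau=O(s)$ of them, and their sum is at least $\{(1-\delta)t-\alpha h\}|\mathcal G|\gtrsim h|\mathcal G|$. By the Cauchy–Schwarz inequality, the loss is at least a fixed multiple of $sh^2(|\mathcal G|/s)^2$, and $|\mathcal G|/s\to\infty$ in probability.

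If $v>\alpha h$, all but $o_P(s)$ entries of $S$ are discarded. Then $\tau-o_P(s)$ entries of $S^c$ are retained. By (S8), the loss is at least
$$
\{1-o_P(1)\}\,sh^2\{\eta^2+(1-\delta)^2t_0^2\}.
$$

Taking expectations, and then letting $\delta\to0$ and $\eta\to\eta_0$, we obtain
$$
B\ge\eta_0^2+t_0^2=(\eta_0-t_0)^2+\eta_0t_0+\eta_0t_0\ge3\{\eta_0t_0(\eta_0-t_0)\}^{2/3}=\frac3{2^{4/3}}.
$$

### Upper bound

Take $t=0.516h$, $\lambda=\ell/(4t)$ and $\gamma=\ell^{-1/4}$. This pair is admissible, and $\lambda V=sh^2/2.064$. Put $(\lambda',t')=(1+3\gamma)(\lambda,t)$. We analyze $\tilde\theta=\mathrm{Truncatefuse}(y,s,\lambda')$ through
$$
z=\mathrm{Fuse}(y,\lambda'),\qquad u_i=z_i1\{|z_i|>t'\},\qquad T_i=(\theta_i-z_i)(\theta_i-u_i).
$$

*Step 1: a bound on $\sum_iT_i$.* The number of times $|\theta|$ crosses level $a$ integrates over $a$ to at most $V$. So some level $a\in(0,\gamma t)$ is crossed at most $V/(\gamma t)$ times. Put $b=\lceil4\lambda'/(\gamma t)\rceil$. Let $N$ consist of the support $S$ and all indices within distance $b$ of $\{i:|\theta_i|>a\}\cup\{1,d\}$. Then
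$$
|N|\lesssim s+b\{1+V/(\gamma t)\}\lesssim s/\gamma^2.
$$
Lemma 3 gives $\mathbb EW_N^2\lesssim1+st^2/\ell+s/(\gamma^4\lambda^2)=o(\rho)$.

For $i\notin N$, we have $|\theta|\le\gamma t$ on the window $[i-b,i+b]$. Let $I$ be the maximal interval around $i$, within the window, on which $z\ge z_i$. If $I$ reaches neither end of the window, then $z(I)=y(I)-2\lambda'$. Otherwise $|I|>b$, and
$$
z(I)\le y(I)+2\lambda'\le y(I)-2\lambda'+\gamma t|I|.
$$
Treating $-z$ in the same way, we obtain $|z_i|\le2\gamma t+\zeta_i(\lambda')$. Thus $u_i\ne0$ requires $\zeta_i(\lambda')>(1+\gamma)t$, and Lemma 3(a) gives
$$
t\,\mathbb E\|u_{N^c}\|_1\lesssim dt^2\ell e^{-(1+\gamma)\ell}=o(\rho).
$$

Since $T_i\ge\frac12(u_i-\theta_i)^2-\frac12t'^2\,1_S(i)$, Lemma 4 first yields $\mathbb E\|u-\theta\|^2\lesssim\rho$. Using it again, we get
$$
\sum_iT_i\le\lambda V+Z,\qquad Z\ge0,\qquad \mathbb EZ=o(\rho). \tag{S11}
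$$

*Step 2: the effect of truncation.* Let $K$ be the retained set, so that $|K|=s\ge|S|$, and let $v=\min_{i\in K}|z_i|$.

Suppose first that $v>t'$. Put $\kappa=(1+\sqrt5)/2$, the constant that also appears in the hard thresholding bound of Shen and Li (2018). We claim that
$$
(\tilde\theta_i-\theta_i)^2\le\kappa^2T_i+\kappa v^2\{1_S(i)-1_K(i)\}.
$$
On $K\cap S$ and outside $K\cup S$ this is immediate. On $K\setminus S$ it follows from $\kappa^2-1=\kappa$ and $|z_i|\ge v$. On $S\setminus K$ we have $|z_i|\le v$, and we use one of
$$
\theta_i^2\le\kappa^2(\theta_i-z_i)^2+\kappa z_i^2,\qquad \theta_i^2\le\kappa^2\theta_i(\theta_i-z_i)+\kappa z_i^2,
$$
according as $|z_i|>t'$ or not. Summing, the loss is at most $\kappa^2\sum_iT_i$.

Suppose next that $v\le t'$. Every entry with $|z_i|>t'$ is retained, and its squared error is $T_i$. For the other entries, note that both $\theta_i^2$ and $(\theta_i-z_i)^2$ are at most $\frac43\{\theta_i(\theta_i-z_i)+z_i^2\}$. Using this on $S$, and $T_i=0$ off $S$, we obtain for all $i$
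$$
(\tilde\theta_i-\theta_i)^2\le\tfrac43T_i+\tfrac43t'^2\,1_S(i)+t'^2\,1_K(i).
$$

By (S11), the risk is therefore at most
$$
\{1+o(1)\}\,\rho\,\max\Big\{\frac{\kappa^2}{2.064},\ \frac{4}{3(2.064)}+\frac73(0.516)^2\Big\}.
$$
Both entries of the maximum are below $1.269$. $\square$

## S.5 Proof of Theorem 3

*Step 1: a noise bound uniform over the iterates.* Let $J_j(v)=\lambda_j\mathrm{TV}(v)+t_j\|v\|_1$. For $v\in\mathcal B_j$,
$$
J_j(v)\le\lambda_jf_j+t_j\sqrt{s_j}\lesssim\rho_j/w+\sqrt{\rho_j}\lesssim\sqrt{\rho_+}. \tag{S12}
$$
For a standard Gaussian vector $g_j$, Lemmas 1(d) and 3(c) give
$$
\mathbb E\sup_{\|u\|=1}\{\langle g_j,u-\beta_j\rangle-2J_j(u-\beta_j)\}=o(\sqrt{\rho_+}). \tag{S13}
$$
Let $W_j$ be the function of Lemma 5 for the support of $\beta_j$, and define
$$
Z_j=\sup_{\|u_l\|=1,\ l\ne j}\Big\{W_j(\mathcal E\times_{l\ne j}u_l)-2\sum_{l\ne j}J_l(u_l-\beta_l)\Big\}\ \ge0.
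$$

We use the Sudakov–Fernique inequality in the following form (Vitale, 2000). If two Gaussian processes have the same mean function, and every increment of the first has variance at most that of the second, then the expected supremum of the first is at most that of the second.

Being convex and 1-Lipschitz, $W_j$ is a supremum of affine functions whose slopes $v$ satisfy $\|v\|\le1$. For outer products $U,U'$ of unit vectors $u_l,u_l'$,
$$
\|v\circ U-v'\circ U'\|_F^2=\|v-v'\|^2+2\langle v,v'\rangle(1-\langle U,U'\rangle)\le\|v-v'\|^2+\sum_l\|u_l-u_l'\|^2.
$$
Here we used $1-ab\le(1-a)+(1-b)$ for $a,b\in[-1,1]$. We may thus compare $\langle\mathcal E,v\circ U\rangle$ with $\langle g_j,v\rangle+\sum_{l\ne j}\langle g_l,u_l\rangle$, for independent $g_l$. By Lemma 5 and (S13), $\mathbb EZ_j=o(\sqrt{\rho_+})$.

Each $Z_j$ is 1-Lipschitz in $\mathcal E$. Gaussian concentration therefore shows that $Z=\max_jZ_j$ satisfies $\mathbb EZ^2=o(\rho_+)$. It also shows that the event
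$$
\Omega=\{Z\le\sqrt{\rho_+}+\sqrt w\}
$$
fails with probability at most $pe^{-w/2}=o(\rho_+/w^2)$.

*Step 2: two sweeps.* Work on $\Omega$ and on the event that the start has the required correlation. Put $Y=\sqrt{\rho_+}+Z$. By the choice of $\gamma_j$, we have $Y/(\gamma_jw)\to0$ uniformly on $\Omega$. The update is odd in each $u_l$, so we may assume that $\langle u_l,\beta_l\rangle\ge1/2$ initially.

The input to an update of mode $j$ is $aw\beta_j+\mathcal E\times_{l\ne j}u_l$, where $a=\prod_{l\ne j}\langle u_l,\beta_l\rangle$. Lemma 5 applies to $\theta=aw\beta_j$, with
$$
W_j\le Z+2\sum_{l\ne j}J_l(u_l-\beta_l). \tag{S14}
$$
Suppose that $a\ge2^{1-p}$ and $J_l(u_l-\beta_l)\lesssim Y$ for all $l$, as holds at the start by (S12). Then (S4) and (S5) give $\|e\|\lesssim Y=o(w)$ and $J_j(e)\lesssim Y^2/\gamma_j$. The new vector $u_j=(\theta+e)/\|\theta+e\|$ consequently satisfies
$$
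\|u_j-\beta_j\|\le\{1+o(1)\}\frac{\|e\|}{aw}=o(1),
$$
$$
J_j(u_j-\beta_j)\le\frac{J_j(e)+\|e\|J_j(\beta_j)}{\|\theta+e\|}\lesssim\frac{Y^2}{\gamma_jw}=o(Y).
$$
So the supposition persists through all $2p$ updates.

Throughout the second sweep, $a=1-o(1)$, and (S14) gives $W_j\le Z+o(Y)$. By (S4),
$$
w\|\hat\beta_j-\beta_j\|\le\{1+o(1)\}\sqrt{\rho_j}+3Z+o(\sqrt{\rho_+}).
$$
Square, sum over $j$, and take expectations. The loss is bounded on the exceptional events, so $\mathbb E\mathcal L(\hat\beta,\beta)\le\{1+o(1)\}\rho_+/w^2$.

*Step 3: a valid start.* Let $Z_0$ be the maximum of $\langle\mathcal E,u_1\circ\cdots\circ u_p\rangle$ over $\prod_j\mathcal B_j$. The comparison of Step 1, together with (S12) and (S13), gives $\mathbb EZ_0\lesssim\sqrt{\rho_+}=o(w)$. Hence $Z_0\le w/4$ except with probability $e^{-cw^2}$, for an absolute $c>0$. The sets $\mathcal B_j$ are symmetric, so a maximizer in the theorem satisfies
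$$
w\prod_j\langle u_j,\beta_j\rangle\ge w-2Z_0.
$$
When $Z_0\le w/4$, every $|\langle u_j,\beta_j\rangle|$ is therefore at least $1/2$.

*Step 4: the lower bound.* Fix $\delta\in(0,1)$. Independently for each mode, use the prior of Section S.2 with $V=wf_j$ and with $\lfloor(1-\delta)k_n\rfloor$ bins of each type, placed on the left. All draws have the same squared norm, which is at most $\rho_j=o(w^2)$.

Add a fixed constant on the last $\lfloor\delta s_j\rfloor$ coordinates, which no bin occupies, to bring the norm to $w$. This adds total variation at most $w/\sqrt{\lfloor\delta s_j\rfloor}$, which is eventually below $\delta wf_j$. Dividing by $w$ gives a prior on $\mathcal B_j$.

All draws lie within $o(1)$ of one fixed unit vector. Choose the sign of any estimator $\tilde\beta_j$ so that its inner product with that vector is nonnegative. Then $\langle\tilde\beta_j,\beta_j\rangle\ge-o(1)\|\tilde\beta_j\|$, and hence
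$$
\|\tilde\beta_j-\beta_j\|^2\le\{1+o(1)\}\min_\pm\|\tilde\beta_j\pm\beta_j\|^2.
$$

If the other factors are revealed, the statistic $\mathcal T\times_{l\ne j}\beta_l\sim N(w\beta_j,I)$ is sufficient for $\beta_j$. By Section S.2, the Bayes risk in mode $j$ is at least $\{1-o(1)\}(1-\delta)^3\rho_j/w^2$. Sum over $j$ and let $\delta\to0$. $\square$
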